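# Exact Enforcement of Imprecise Predicates Takes Exponential Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A gradual verifier allows the body of a predicate to be left unknown. Zimmerman, DiVincenzo, and Aldrich found that such predicates made Gradual C0 unsound, and restored soundness with *exclusion frames*. They justify this repair by the meaning of imprecision: an instance should supply only permissions that some precise body could have given it. This paper determines the worst-case cost of enforcing that meaning for loop-free libraries whose contracts consist of instances of unknown predicates.

We give one fixed library for which every online monitor that enforces this meaning, and respects the dynamic gradual guarantee, needs $2^{\Omega(N)}$ bits. Here $N$ bounds the number of objects and live instances. The bound is unconditional, needs only two live instances, and holds even if violations must be caught only with probability $1/\mathrm{poly}(N)$. We prove a matching upper bound and show that the offline problem is NP-complete.

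Two compromises avoid the exponential cost. If no method returns more than one instance, $O(N\log N)$ bits suffice. If we ask only that each instance keep a fixed set of permissions, the cost is $\Theta(N^2)$ bits. We also show that the published semantics violates the dynamic gradual guarantee, which its authors expected to hold.

## 1 Introduction

Gradual verification [Bader et al. 2018] lets a programmer leave part of a specification unknown, written `?`. The verifier proves what it can and covers the rest with run-time checks. Wise et al. [2020] brought the idea to implicit dynamic frames and recursive predicates, and DiVincenzo et al. [2022] implemented it in Gradual C0. In these systems `?` may occur in the body of a predicate. A programmer can therefore write the contracts of an abstract data type before deciding which memory it owns.

Zimmerman et al. [2024] formalized Gradual C0 as the language $\mathrm{GVL}_{C0}$ and discovered that this feature was unsound. A callee that required an imprecise predicate received all of its caller's permissions, including some that the verifier believed the caller had kept. Their repair, the exclusion frame, withholds those permissions, and they prove it sound. In their §8.3 they also argue that it reflects two principles. A folded instance should keep a fixed set of permissions, and that set should be one that a precise strengthening of its body could describe.

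Exclusion frames enforce these principles on the program that exposed the bug, but not in general (§4). This paper asks how far they can be improved. Any improvement should respect the *dynamic gradual guarantee* [Siek et al. 2015; Wise et al. 2020], under which a loss of precision never introduces a run-time error. So a monitor must accept a run if one choice of precise bodies explains it. We call the monitor *exact* if it also rejects a run whenever no precise bodies explain it, even when they are chosen separately for each instance.

We show that exact monitors are infeasible. When a method returns two instances, its contract does not say how memory is divided between them. Each later access rules out some divisions, because a precise formula can own a location only if it also owns a path to it. We construct a heap in which the accesses impose arbitrary constraints on a single hidden division. The monitor must then remember exponentially many independent facts.

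Our lower bounds use a small fragment of $\mathrm{GVL}_{C0}$, so they apply to any language that contains it. Our upper bounds are proved for this fragment only. The space bounds concern monitors that learn of calls as they happen, as when a library is compiled separately from its client. The NP-hardness result also covers tools that see the whole client. We use the gradual guarantee in its usual form, in which the more precise program may itself need run-time checks.

Our contributions are the following:

- An unconditional $2^{\Omega(N)}$ space bound for exact monitors, which also covers monitors that catch violations with small probability, and a matching upper bound (§5).
- A proof that the underlying decision problem is NP-complete for a fixed library (§5).
- Two polynomial compromises: one restricts postconditions, and the other enforces only the first principle, in optimal space (§6).
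- A counterexample to the gradual guarantee for $\mathrm{GVL}_{C0}$, a property left open in §9 of Zimmerman et al. [2024] (§4).

## 2 Libraries with imprecise predicates

We first recall the parts of $\mathrm{GVL}_{C0}$ that we need, and then define our fragment.

### 2.1 Formulas

A *location* $\ell.f$ is a field $f$ of an object $\ell$. A heap maps locations to values, and a method may access only the locations in its permission set. Expressions are built from literals, variables, field reads, and arithmetic and boolean operators. The only reference literal is `null`. Precise formulas are

$$\phi ::= e \mid \mathtt{acc}(e.f) \mid p(\bar e) \mid \phi * \phi \mid \mathtt{if}\ e\ \mathtt{then}\ \phi\ \mathtt{else}\ \phi .$$

The formula $\mathtt{acc}(e.f)$ requires permission to a location. A conjunction $\phi_1*\phi_2$ requires its two parts to hold under disjoint permission sets. A predicate instance holds when its body does. An imprecise formula has the form $\mathtt{?}*\phi$, and we abbreviate $\mathtt{?}*\mathtt{true}$ to `?`. A formula is *completely precise* if no `?` is met when its predicates are unrolled.

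The *footprint* of a formula (its exact footprint, in the original terminology) is the set of locations that are read or named by `acc` when it is evaluated. Evaluation unrolls predicates and follows only the branches taken. The footprint of `?` is empty. A precise formula is *self-framed* if, whenever it holds, it has permission for every location it reads. Precise contracts and predicate bodies must be self-framed.

We use two facts about self-framed formulas.

- **(F1)** If a formula holds under a permission set, then that set contains its footprint, and the formula holds under every superset of its footprint [Zimmerman et al. 2024, Lemmas 4 and 12]. Hence a conjunction of predicate instances on variables holds under a set exactly when each instance holds and their footprints are disjoint subsets of that set.
- **(F2)** If a formula holds and the heap changes only outside its footprint, then it still holds and has the same footprint. This is because its evaluation reads no other location.

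### 2.2 Verifying and executing calls

The verifier executes each method symbolically and treats predicate instances as opaque. Once it assumes a formula $\mathtt{?}*\phi$, its state is *imprecise*. From then on it never fails. It instead emits a run-time check for each access, assertion, or separation that it cannot establish. Assuming an instance $p(\bar e)$ does not make the state imprecise, whatever the body of $p$ is.

At run time a call asserts the precondition. If the precondition is completely precise, the callee receives its footprint. Otherwise the callee receives all of the caller's permissions except the exclusion frame. This frame is the union of the footprints of the fields and instances that remain in the caller's symbolic state.

A return asserts the postcondition. The caller gets back its footprint if it is completely precise, and all of the callee's permissions otherwise.

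### 2.3 Definition

Let `vague()` be a method with an empty body and the contract `requires true ensures ?`. Calling it has no effect at run time, but it makes the verifier's state imprecise. A *library* is a set of struct, predicate, and method definitions with these properties:

- Every predicate has the body `?`.
- Every precondition and postcondition is `true` or a conjunction of predicate instances. Their arguments are parameters or, in a postcondition, `result`.
- Every method body is a call to `vague()` followed by assignments, allocations, and conditionals.

A *precise version* of a library replaces each predicate body by a satisfiable, precise, self-framed formula, which may be recursive. In a precise version every exclusion frame is empty.

All of our lower bounds use the library $\mathcal L$ of Figure 1. We call the integer argument of `box` its *tag*. The method `make` allocates a node `c` and records it in a list of *wrappers* `z` attached to `a`.

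```
struct Node { Node left; Node right; }
predicate box(Node a, int t) = ?

Node arena(int t)
  requires true  ensures box(result, t)
{ vague(); result = alloc(Node); }

Node make(Node a, int t, Node l, Node r)
  requires box(a, t)  ensures box(a, t)
{ vague();
  c = alloc(Node); c.left = l; c.right = r;
  z = alloc(Node); z.left = c; z.right = a.right;
  a.right = z; result = c; }

void set(Node a, int t, Node c, Node v)
  requires box(a, t)  ensures box(a, t)
{ vague(); c.left = v; }

void split(Node a, int t, Node b, int u, Node c, int v)
  requires box(a, t)  ensures box(b, u) * box(c, v)
{ vague(); }

void join(Node a, int t, Node b, int u, Node c, int v)
  requires box(a, t) * box(b, u)  ensures box(c, v)
{ vague(); }
```

*Figure 1. The library $\mathcal L$.*

### 2.4 Representation

- A *run* is a finite sequence of library calls, starting from the empty heap. Its arguments are literals or results of earlier calls. Objects are numbered in order of allocation.
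- Each call *consumes* one instance for each conjunct of its precondition and *creates* a new one for each conjunct of its postcondition. An instance is *live* between its creation and its consumption. Its *name* is its predicate and argument values.
- For a call $\kappa$, the sets $\mathrm{in}(\kappa)$ and $\mathrm{out}(\kappa)$ contain the instances it consumes and creates. The set $\mathrm{new}(\kappa)$ contains the locations it allocates, and $\mathrm{use}(\kappa)$ those it reads or writes.
- For an instance $J$, $H_J$ is the heap at the moment when $J$ is created.
- A run has *size* at most $N$ if it allocates at most $N$ objects and never has more than $N$ live instances.

We consider only runs in which each precondition names distinct live instances, no two live instances share a name, and `null` is never dereferenced.

## 3 Enforcing imprecise predicates

### 3.1 Ledgers

A ledger explains a run by saying which permissions each instance stands for.

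**Definition 1.** A *ledger* assigns a set of locations $F(J)$ to each instance $J$ of a run. Writing

$$\mathrm{own}(\kappa)=\mathrm{new}(\kappa)\cup\bigcup_{I\in \mathrm{in}(\kappa)}F(I),$$

we require of every call $\kappa$ that

- **(L1)** $\mathrm{use}(\kappa)\subseteq \mathrm{own}(\kappa)$, and
- **(L2)** the sets $F(J)$ for $J\in\mathrm{out}(\kappa)$ are pairwise disjoint subsets of $\mathrm{own}(\kappa)$.

**Definition 2.** A run is

- *stable* if it has a ledger;
- *plausible* if it has a ledger in which each $F(J)$ is the footprint in $H_J$ of some completely precise, self-framed formula over the predicate's parameters that holds of the arguments of $J$;
- *realizable* if some precise version of the library, with the run as its entry statement, passes verification and executes to the end with every check succeeding.

Stability is the first principle of §1, and plausibility combines both. Plausibility is generous, since every instance may use a different formula and the formulas may be chosen with hindsight. Every realizable run is plausible, and every plausible run is stable (Lemma 3).

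Plausibility has a simple description in terms of graphs. A *path through* a set $X$ of locations is a sequence of objects in which each step follows a pointer stored in a location of $X$. We say that $X$ is *rooted* at values $\bar v$ if, for each $\ell.f\in X$, some possibly empty path through $X$ leads from one of the $\bar v$ to $\ell$. A ledger is rooted if each $F(J)$ is rooted in $H_J$ at the arguments of $J$. By Lemma 1, a run is plausible exactly when it has a rooted ledger.

### 3.2 Monitors

A *monitor* is shown the calls of a run one at a time and may halt the run at any of them. At each call it can inspect the arguments, the four sets of §2.4, the heap before and after the call, and the sorted list of live names. Everything else that it retains from earlier calls is its *memory*, including any metadata attached to objects. It uses $s$ bits if its memory takes at most $2^s$ values between calls. It may toss coins, and it may consult a fixed random string at no cost.

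**Definition 3.** A monitor is *gradual* if it halts each realizable run with probability zero. It *enforces* a property *with probability* $\delta$ if it halts each run that lacks the property with probability at least $\delta$. It is *exact* if it is gradual and enforces plausibility with probability one.

A semantics is gradual in this sense if it satisfies the dynamic gradual guarantee and agrees with $\mathrm{GVL}_{C0}$ on programs whose predicate bodies are precise. Definition 3 demands nothing of runs that are plausible but not realizable. It also places no restriction on the mechanism. In particular, it covers any scheme that computes exclusion frames from the history of the run.

## 4 Limits of exclusion frames

The published semantics errs in both directions. Neither example below contradicts its soundness theorem, which promises neither stability nor the gradual guarantee.

### 4.1 A missed violation

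Consider this run of $\mathcal L$:

```
x = arena(1);  y = arena(2);  set(x, 1, y, null);
```

The instance `box(x,1)` is created before `y` exists, so no ledger gives it `y.left`. The run is therefore unstable. It repeats the situation of Figure 14 of Zimmerman et al. [2024], except that the later object lies inside a second instance.

At the call to `set`, the exclusion frame is the footprint of `box(y,2)`, which is empty. The callee receives every permission, and the write succeeds. For the same reason, exclusion frames stop no run of $\mathcal L$.

### 4.2 A false alarm

The following program verifies statically and needs no checks.

```
struct Cell { int value; }
predicate own(Cell c) = acc(c.value)

Cell create() requires true ensures own(result)
{ c = alloc(Cell); fold own(c); result = c; }

void drop(Cell c) requires own(c) ensures true { skip; }

void reset(Cell c) requires own(c) ensures own(c)
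{ unfold own(c); c.value = 0; fold own(c); }

x = create();  y = create();  drop(x);  reset(y);
```

Now weaken the body of `own` to `?`. At the call to `drop`, the exclusion frame is the footprint of `own(y)`, which is empty. So `drop` receives both cells. Its postcondition is completely precise and has an empty footprint, so it returns neither. The check of `c.value` in `reset` then fails.

Thus $\mathrm{GVL}_{C0}$ violates the dynamic gradual guarantee. The weakened program is well formed, because the precondition of `drop` is syntactically precise. This particular failure disappears if a callee returns all of its permissions whenever its precondition is not completely precise. Missed violations are much more expensive to remove.

## 5 The cost of exact enforcement

### 5.1 Space and time

Our main result bounds the memory of every gradual monitor in terms of the probability with which it catches violations.

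**Theorem 1 (Space).** *Let $n\ge2$ be even. Every gradual monitor for $\mathcal L$ that enforces plausibility with probability $\delta$ uses at least*

$$\frac{\delta}{2}\binom{n}{n/2}-2$$

*bits on runs that allocate $16n+1$ objects, never call* `join`*, and never have more than two live instances.*

Since $\binom{n}{n/2}\ge 2^n/(n+1)$, this is $2^{\Omega(N)}$ even for $\delta=2^{-n/2}$. The runs in the proof have length at most $L=\Theta\big(n\binom n{n/2}\big)$. An exact monitor therefore needs $\Omega(L/\log L)$ bits, nearly enough to log the whole run, while the program uses $O(\log L)$ objects.

Unlimited memory and advance knowledge of the client do not make the problem tractable.

**Theorem 2 (Time).** *Deciding whether a run of $\mathcal L$ is plausible is NP-complete. It is NP-hard even to distinguish realizable runs from implausible runs with at most two live instances. If 3-SAT on $k$ variables has no $2^{o(k)}$-time algorithm, then no deterministic exact monitor for $\mathcal L$ takes $2^{o(N)}$ time per call on runs of size $N$.*

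The last assumption is the Exponential Time Hypothesis [Impagliazzo and Paturi 2001]. Both exponential bounds are tight up to the constant in the exponent.

**Theorem 3 (Upper bound).** *Every library has a deterministic monitor that halts precisely the implausible runs. On runs of size $N$ it uses $2^{O(N)}$ bits and $2^{O(N)}$ time per call.*

There are $N^{\Theta(N)}$ ways to distribute the locations among $N$ instances. Theorem 3 holds because only $2^{O(N)}$ of them are rooted.

### 5.2 The switchboard

Theorems 1 and 2 use the same heap, which we call the *switchboard*. It has two *sides* $\sigma\in\{1,2\}$ and the following nodes for each $i\in[n]=\{1,\dots,n\}$. We put $a^\sigma_{n+1}=d^\sigma_{n+1}=\mathtt{null}$.

| Node | `left` | `right` |
|---|---|---|
| entry $a_i^\sigma$ | $u_i$ | $a_{i+1}^\sigma$ |
| bridge $u_i$ | $v_i$ | `null` |
| fork $v_i$ | $w_i^1$ | $w_i^2$ |
| switch $w_i^\sigma$ | $d_1^\sigma$ (*on*) or `null` (*off*) | `null` |
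| directory $d_i^\sigma$ | $w_i^\sigma$ | $d_{i+1}^\sigma$ |

Each side has its own entries, switches, and directory. The bridges and forks are shared.

The *setup* begins with `h = arena(0)`. It creates the $8n$ nodes by calls `make(h,0,…)`: first the switches, which start off, then the forks, then the bridges, and then each list from back to front. It turns every switch on by calls `set(h,0,…)`. It ends with $\mathtt{split}(h,0,a_1^1,1,a_1^2,2)$. Counting wrappers, it allocates $16n+1$ objects.

After the setup, a switch on side $\sigma$ is written by the call $\mathtt{set}(a_1^\sigma,\sigma,w_i^\sigma,\cdot)$. For a nonempty $A\subseteq[n]$, the *test* $(\sigma,A)$ consists of $n+1$ such calls:

1. Write *on* to $w_i^\sigma$ for each $i\in A$.
2. Write *off* to $w_i^\sigma$ for each $i\notin A$.
3. Write *on* once more to $w_i^\sigma$ for $i=\min A$.

A side can reach its directory, and so all of its switches, as long as it owns the bridge to one switch that is on. The last write of a test therefore shows that side $\sigma$ owns some bridge in $A$, without showing which.

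Accordingly, a *solution* of a sequence of tests is a pair of disjoint sets $B_1,B_2\subseteq[n]$ such that $A\cap B_\sigma\ne\emptyset$ for every test $(\sigma,A)$. Lemma 6 shows that a run with no solution is implausible, and that a run with a solution in which both sets are nonempty is realizable.

### 5.3 Example

Take $n=2$ and perform the tests $(1,\{1\})$ and $(2,\{2\})$. This run is realizable, with bridge 1 given to side 1 and bridge 2 to side 2. Now add the test $(2,\{1\})$. Both sides need $u_1.\mathtt{left}$, so the run becomes implausible. No call after the setup accesses that location, and the two sides never access a common location.

## 6 Possible compromises

The switchboard needs just one call that returns two instances. If we forbid such calls, exact enforcement becomes cheap.

**Theorem 4 (Single results).** *Suppose that every postcondition of a library has at most one conjunct. Then a deterministic monitor halts precisely the implausible runs, using $O(N\log N)$ bits and time polynomial in $N$ per call on runs of size $N$.*

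Alternatively, we can allow every library and enforce only stability. This still catches the violation of §4.1.

**Theorem 5 (Stability).**

*(a) Every library has a deterministic monitor that halts precisely the unstable runs, using $O(N^2)$ bits and time polynomial in $N$ per call on runs of size $N$.*

*(b) For $n\ge1$, every gradual monitor for $\mathcal L$ that enforces stability with probability $\delta$ uses at least $\delta n^2/2-2$ bits on runs of size $3n+1$.*

The monitors of Theorems 3, 4, and 5(a) are gradual by Lemma 3. Part (b) shows that recording one owner for each location cannot enforce even stability without breaking the gradual guarantee.

## 7 Future work

Our upper bounds treat predicate bodies that are entirely unknown, and they track instances only between a client and a library. We have not extended them to partly known bodies or to nested calls.

The precise versions in our lower bounds rely on run-time checks. One could weaken the gradual guarantee so that it protects only programs obtained from fully statically verified ones. We do not know the cost of enforcement under that weaker requirement.

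## 8 Related work

Zimmerman et al. [2024] is the closest work. It supplies the language, exclusion frames, and the two principles that we formalize. Torek et al. [2026] extend its soundness proof to unfolding expressions and pure functions. Ledgers adapt the isorecursive view of predicates [Summers and Drossopoulou 2013] to unknown bodies. The observation that specifications, and not code alone, determine ownership transfer is due to O'Hearn et al. [2004]. We know of no earlier lower bound for enforcing imprecise predicates.

The idea that a gradual run should fail once no static explanation remains plausible comes from Garcia et al. [2016]. Bañados Schwerter et al. [2021] make such checking exact for record subtyping, and obtain space efficiency as a consequence. Theorem 1 shows that the two goals conflict for imprecise heap predicates. Ozaki et al. [2021] show that established techniques cannot make a polymorphic coercion calculus space efficient. Our bounds concern a different feature and hold for every representation of the monitor's state.

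Brotherston et al. [2016] study the complexity of checking a heap against given inductive predicates. Our hardness arises because the predicate is not given. It is related to the NP-hardness of disjoint paths [Fortune et al. 1980] and of disjoint connected subgraphs [van 't Hof et al. 2009]. The switchboard adds the ability to impose exponentially many constraints on one small heap, in such a way that a single precise body explains the whole run.

Lemma 5 is a counting argument of a standard kind, as used for approximate membership by Carter et al. [1978]. Streaming lower bounds for run-time analyses appear in work on race prediction [Kini et al. 2017; Mathur et al. 2021]. Stability resembles the absence of races in the order defined by the flow of instances, and Theorem 5 parallels the bounds on vector clocks [Charron-Bost 1991].

## 9 Conclusion

Exclusion frames make imprecise predicates sound, but they do not enforce the meaning that motivates them. No online replacement can do so in subexponential space while keeping the dynamic gradual guarantee, even for one small library with two live instances. For the libraries studied here, a designer can recover polynomial cost by limiting each postcondition to one instance, or by enforcing only that instances keep their permissions.

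## A Basic lemmas

**Lemma 1 (Footprints are the rooted sets).** *A finite set $X$ is the footprint in $H$ of a completely precise, self-framed formula that holds of $\bar v$ if and only if $X$ is rooted at $\bar v$ in $H$.*

*Proof.* By induction on an expression, its footprint is rooted at $\bar v$, and if its value is an object, a path through that footprint leads from $\bar v$ to the object. Indeed, only variables and field reads produce objects, and $e.f$ adds one location of the value of $e$.

Now use induction on the derivation that a formula holds. The formula $\mathtt{acc}(e.f)$ has the footprint of $e.f$. Conjunctions and conditionals take unions, and unions of rooted sets are rooted. For $p(\bar e)$, the footprint of the body is rooted at the values of $\bar e$, and these are reached through the footprints of $\bar e$.

Conversely, list a rooted set as $\ell_1.f_1,\dots,\ell_k.f_k$, so that each $\ell_i$ is an argument or is stored in an earlier location $\ell_j.f_j$. Let $e_i$ be the corresponding parameter in the first case, and $e_j.f_j$ in the second. Take $\mathtt{acc}(e_1.f_1)*\dots*\mathtt{acc}(e_k.f_k)$, or `true` if $k=0$. This formula holds because the locations are distinct. It is self-framed because each field read has its own `acc`. Its footprint is $X$. ∎

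**Lemma 2 (Live instances are undisturbed).** *In any ledger, the sets of simultaneously live instances are disjoint and contain only allocated locations. No location in $F(J)$ is written after $J$ is created and before it is consumed.*

*Proof.* Use induction on the calls. Let $J$ be live before $\kappa$ and not consumed by it. By the inductive hypothesis, $F(J)$ is disjoint from the sets of the consumed instances and from $\mathrm{new}(\kappa)$, and hence from $\mathrm{own}(\kappa)$. By (L1), $\kappa$ does not write to $F(J)$. By (L2), the sets of the created instances are allocated, disjoint from each other, and disjoint from $F(J)$. ∎

**Lemma 3.** *Every realizable run is plausible, and every plausible run is stable.*

*Proof.* The second claim is immediate. For the first, fix a precise version that executes the run. Each instance $J$ holds in $H_J$, because postconditions are asserted. Let $F(J)$ be its footprint there. We show by induction on the calls that $F$ is a ledger.

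Suppose that $F$ is a ledger up to the call $\kappa$. By Lemma 2 and (F2), each $I\in\mathrm{in}(\kappa)$ still has footprint $F(I)$. The precondition is completely precise, so the callee receives exactly the union of these sets, and it ends with permissions $\mathrm{own}(\kappa)$. Its accesses succeed, which gives (L1). Its postcondition holds, which gives (L2) by (F1). ∎

**Lemma 4 (Realizing a ledger).** *Let $F$ be a ledger for a run of $\mathcal L$, and let $\theta$ be a satisfiable, precise, self-framed body for* `box`*. Suppose that, for every instance $J$, $\theta$ holds of the arguments of $J$ in $H_J$ with footprint $F(J)$. Then the run is realizable.*

*Proof.* Take the precise version with body $\theta$.

*Verification.* Every result returned by $\mathcal L$ is a fresh object, so equal arguments in the entry statement are the same variable or the same literal. Each precondition therefore matches instances in the symbolic state, and the entry statement verifies without checks.

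Each method body is imprecise after `vague()`, so it also verifies. Its checks concern only the locations that its statements access, the instances in its postcondition, and their separation.

*Execution.* We show by induction that, between calls, the client's permissions are the union of $F(J)$ over the live instances $J$.

By Lemma 2 and (F2), the instances consumed by $\kappa$ hold with disjoint footprints $F(I)$. By (F1) the precondition holds, and the callee receives their union. Every access and its check succeed by (L1), since a new location can be accessed only after it is allocated. By (L2), (F1), and the hypothesis, the postcondition and its checks succeed. The callee returns the union of $F(J)$ over $J\in\mathrm{out}(\kappa)$. ∎

**Lemma 5 (Counting).** *Let $U$ have $m$ elements. Suppose we have a run $P_S$ for each $S\subseteq U$, all ending with the same heap and live names, and a sequence of calls $T_q$ for each $q\in U$. Suppose that $P_ST_q$ is realizable when $q\notin S$ and lacks a property $\Pi$ when $q\in S$. Then every gradual monitor that enforces $\Pi$ with probability $\delta$ uses at least $\delta m/2-2$ bits on these runs.*

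*Proof.* Suppose the monitor uses $s$ bits. Fix its randomness, with one tape of coin tosses for $P_S$ and another for $T_q$. There are finitely many runs $P_ST_q$, so with probability one the monitor halts none of the realizable ones. Assume this is so.

Let $c(S)$ be the memory after $P_S$, or a special value if the monitor has already halted. There are at most $2^{s+1}$ possible values. For such a value $c$, let $D(c)$ be the set of $q$ for which the monitor, continuing from $c$, has halted by the end of $T_q$. This is well defined because all the $P_S$ end in the same visible state. Since no realizable run is halted, $D(c(S))\subseteq S$.

Choose $S$ uniformly at random. A fixed set of size $k$ is contained in $S$ with probability $2^{-k}$. A union bound over $c$ gives, for every $j\ge1$,

$$\Pr\big[\,|D(c(S))|\ge s+1+j\,\big]\le 2^{s+1}\cdot 2^{-(s+1+j)}=2^{-j}.$$

Hence $\mathbb E\,|D(c(S))|\le s+2$.

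Now average over the monitor's randomness as well. Each $q\in S$ lies in $D(c(S))$ with probability at least $\delta$, so the same expectation is at least $\delta m/2$. ∎

## B Lower bounds

**Lemma 6 (Switchboard).** *Consider a run that consists of the setup followed by tests.*

*(a) If the run is plausible, the tests have a solution.*

*(b) If the tests have a solution with $B_1$ and $B_2$ nonempty, the run is realizable.*

*Proof of (a).* Let $F$ be a rooted ledger. Let $J_\sigma$ be the instance with tag $\sigma$ created by `split`, and put

$$B_\sigma=\{\,i: u_i.\mathtt{left}\in F(J_\sigma)\,\}.$$

These sets are disjoint by (L2). Each later call on side $\sigma$ allocates nothing and consumes only the previous instance with tag $\sigma$. So $F(J)\subseteq F(J_\sigma)$ for every instance $J$ with that tag.

Consider a test $(\sigma,A)$. Let $k=\min A$, and let $J$ be the instance consumed by its last call. In $H_J$, the switches of side $\sigma$ that are on are exactly those indexed by $A$. By (L1), $w_k^\sigma.\mathtt{left}\in F(J)$. Hence some path through $F(J)$ leads from $a_1^\sigma$ to $w_k^\sigma$ in $H_J$. This path stays in the switchboard, because no switchboard node points to `h` or to a wrapper.

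Let $w_i^\sigma$ be the first switch of side $\sigma$ on the path. The directory of side $\sigma$ can be entered only from a switch of that side, so it does not occur earlier on the path. The path therefore enters $w_i^\sigma$ from $v_i$, and it enters $v_i$ through $u_i.\mathtt{left}$. Thus $i\in B_\sigma$.

If the path ends at $w_i^\sigma$, then $i=k\in A$. Otherwise the path leaves that switch, so the switch is on and again $i\in A$. In both cases $A$ meets $B_\sigma$.

*Proof of (b).* Let $f_1=\mathtt{left}$ and $f_2=\mathtt{right}$. Let $F_\sigma$ consist of

- both fields of every $a_i^\sigma$ and every $d_i^\sigma$,
- the location $w_i^\sigma.\mathtt{left}$ for every $i$, and
- the locations $u_i.\mathtt{left}$ and $v_i.f_\sigma$ for $i\in B_\sigma$.

Give $F_\sigma$ to every instance with tag $\sigma$. Give each instance with tag 0 all locations allocated so far, except `h.left`.

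This is a ledger. The method `make` uses only `h.right` and new locations, each `set` writes a switch held by its instance, and $F_1$ and $F_2$ are disjoint. By Lemma 4, it remains to define all of these sets by one body. We take

$$\mathtt{if}\ t\ \mathtt{==}\ 0\ \mathtt{then}\ \theta_0\ \mathtt{else\ if}\ t\ \mathtt{==}\ 1\ \mathtt{then}\ \theta_1\ \mathtt{else}\ \theta_2 .$$

**Case 1: tag 0.** Let $\theta_0$ be

```
acc(a.right) *
(if a.right == null then true
 else acc(a.right.left) * acc(a.right.left.left) *
      acc(a.right.left.right) * box(a.right, 0))
```

This formula is self-framed. It walks the wrapper list and names, once each, `h.right` and both fields of every wrapper and of the node recorded in it. So it holds with the required footprint.

**Case 2: tag $\sigma\in\{1,2\}$.** Write $e^{(j)}$ for the expression $e$ followed by $j-1$ copies of `.right`, and write $\circledast$ for an iterated $*$. Define the expressions $U_i=a^{(i)}.\mathtt{left}$ and $W_i=U_i.\mathtt{left}.f_\sigma$, and the formulas

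$$\mathrm{list}(e)=\mathop{\circledast}_{j\in[n]}\Big(\mathtt{acc}(e^{(j)}.\mathtt{left})*\mathtt{acc}(e^{(j)}.\mathtt{right})\Big),$$

$$\mathrm{dir}(e)=\mathrm{list}(e)*\mathop{\circledast}_{j\in[n]\setminus B_\sigma}\mathtt{acc}(e^{(j)}.\mathtt{left}.\mathtt{left}).$$

Let $B_\sigma=\{i_1,\dots,i_r\}$. Put $\psi_{r+1}=\mathtt{true}$ and, for $j=r,\dots,1$,

$$\psi_j=\mathtt{if}\ W_{i_j}.\mathtt{left}\ \mathtt{!=}\ \mathtt{null}\ \mathtt{then}\ \mathrm{dir}(W_{i_j}.\mathtt{left})\ \mathtt{else}\ \psi_{j+1}.$$

Finally, let

$$\theta_\sigma=\mathrm{list}(a)*\mathop{\circledast}_{i\in B_\sigma}\Big(\mathtt{acc}(U_i.\mathtt{left})*\mathtt{acc}(U_i.\mathtt{left}.f_\sigma)*\mathtt{acc}(W_i.\mathtt{left})\Big)*\psi_1 .$$

Every field read in $\theta_\sigma$ is preceded by its own `acc`, so $\theta_\sigma$ is self-framed. For $a=a_1^\sigma$, the expressions $U_i$ and $W_i$ evaluate to $u_i$ and $w_i^\sigma$.

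Suppose some switch $w_i^\sigma$ with $i\in B_\sigma$ is on. Then $\psi_1$ applies $\mathrm{dir}$ to an expression whose value is $d_1^\sigma$. The formula $\theta_\sigma$ then names every location of $F_\sigma$ exactly once and reads no other. So it holds with footprint $F_\sigma$.

Such a switch exists whenever an instance with tag $\sigma$ is created. From `split` until the end of step 1 of the first test on side $\sigma$, all of its switches are on, and $B_\sigma\ne\emptyset$. During step 1 of a later test, the switches indexed by the previous set tested on that side are still on. During steps 2 and 3, those indexed by the current set are on. Every set tested on side $\sigma$ meets $B_\sigma$. ∎

*Proof of Theorem 1.* Let $U$ be the family of subsets of $[n]$ of size $n/2$. For $S\subseteq U$, let $P_S$ consist of the setup, the tests $(1,A)$ for all $A\in S$, and the test $(1,[n])$. Every $P_S$ ends with all switches on and with the same two live names. For $Q\in U$, let $T_Q$ consist of the tests $(2,\{i\})$ for all $i\in Q$.

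**Case 1: $Q\notin S$.** Take $B_1=[n]\setminus Q$ and $B_2=Q$. Each $A\in S$ differs from $Q$ and has the same size, so it meets $B_1$. This is a solution with both sets nonempty, and $P_ST_Q$ is realizable by Lemma 6(b).

**Case 2: $Q\in S$.** A solution would have $Q\subseteq B_2$ and $Q\cap B_1\ne\emptyset$, contradicting disjointness. So $P_ST_Q$ is implausible by Lemma 6(a).

Lemma 5 with $m=\binom n{n/2}$ gives the bound. ∎

*Proof of Theorem 2.* A rooted ledger for a run of $\mathcal L$ has polynomial size and can be checked in polynomial time. So plausibility is in NP.

For hardness, take a 3-CNF formula with $k$ variables and at least one clause. Identify its $2k$ literals with $[n]$. After the setup, perform the test $(2,\{x,\neg x\})$ for each variable $x$ and the test $(1,C)$ for each clause $C$.

If an assignment satisfies the formula, let $B_1$ be its true literals and $B_2$ its false literals. The run is then realizable by Lemma 6(b).

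If the run is plausible, Lemma 6(a) gives a solution. The set $B_2$ contains a literal of every variable, so $B_1$ contains no complementary pair. Since $B_1$ meets every clause, the formula is satisfiable.

The run has size $32k+1$ and polynomially many calls. An exact monitor halts it precisely when the formula is unsatisfiable. A monitor that takes $2^{o(N)}$ time per call would therefore decide 3-SAT in time $2^{o(k)}$. ∎

*Proof of Theorem 5(b).* Let $U=[n]\times[n]$. To *feed* an instance $I$ into an instance $J$, we split $I$ into a new version of $I$ and a temporary instance, and then join the temporary with $J$ to obtain a new version of $J$. For $S\subseteq U$, the run $P_S$ has five stages.

1. Create objects $x_1,\dots,x_n$ by $n$ calls to `arena`. Call the resulting instances $X_1,\dots,X_n$.
2. Call `r = arena(0)`, and then $\mathtt{make}(r,0,x_i,\mathtt{null})$ for each $i$. Call the resulting instance $R$.
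3. Split instances $Y_1,\dots,Y_n$ off $R$, one at a time.
4. Feed $R$ into each $X_i$.
5. Feed $X_i$ into $Y_j$ for each $(i,j)\notin S$.

Every instance created in stages 3 to 5 has first argument $r$. Every instance created outside stage 2 has its own positive tag. We choose the tags so that the final versions of $R$, $X_i$, and $Y_j$ have tags independent of $S$. All the $P_S$ then end with the same heap and live names. They allocate $3n+1$ objects and have at most $2n+2\le 3n+1$ live instances.

Let $T_{(i,j)}$ be one call to `set` that consumes the final $Y_j$ and writes `null` to $x_i.\mathtt{left}$. This write leaves the heap unchanged.

**Case 1: $(i,j)\in S$.** By (L2), a location passes only from the inputs of a call to its outputs. So $x_i.\mathtt{left}$ can belong only to versions of $X_i$, to temporaries split from them, and to versions of $Y_{j'}$ with $(i,j')\notin S$. Hence (L1) fails at the last call, and the run is unstable.

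**Case 2: $(i,j)\notin S$.** Let $K$ be the set of locations allocated in stage 2, except `r.left`. Both $K$ and $K\cup\{x_i.\mathtt{left}\}$ are rooted at $r$. Define a ledger as follows.

- The instances of stage 2 hold the footprints of $\theta_0$ from Lemma 6. The last of these is $K$.
- The first version of $X_i$ holds $\{x_i.\mathtt{left}\}$.
- The set $K$ stays with $R$ until $R$ is fed into $X_i$, and then passes through the temporary.
- The set $K\cup\{x_i.\mathtt{left}\}$ stays with $X_i$ until $X_i$ is fed into $Y_j$. It then passes through the temporary and stays with $Y_j$.
- Every other instance holds the empty set.

This ledger is rooted, so Lemma 1 gives a formula for each instance with a positive tag. The only two such instances that share a tag are the input and output of the last call. They have the same arguments, heap, and set, so one formula serves both.

Combine these formulas and $\theta_0$ by a conditional on the tag. By Lemma 4, the run is realizable.

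Lemma 5 with $m=n^2$ gives the bound. ∎

## C Upper bounds

Fix a library. Let $c$ bound the number of fields in a struct, $b$ the number of parameters of a predicate, and $g$ the number of conjuncts in a postcondition.

*Proof of Theorem 3.* A *configuration* is the restriction, to the live instances, of a rooted ledger for the run so far. The monitor stores the set of all configurations and halts when it becomes empty.

At a call $\kappa$, it discards each configuration that violates (L1). It extends each remaining one in every way that gives $\mathrm{out}(\kappa)$ disjoint rooted subsets of $\mathrm{own}(\kappa)$, and it then forgets the consumed instances. The conditions at $\kappa$ mention no instances other than $\mathrm{in}(\kappa)$ and $\mathrm{out}(\kappa)$, so this yields exactly the new set of configurations. At most $(g+1)^{cN}$ extensions of each configuration need to be tried.

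It remains to count configurations. By Lemma 2, the sets of the live instances are disjoint, and their locations have not been written since their creation. They are therefore rooted in the *current* heap.

Call a *handle* of an object $\ell$ either a location that currently stores $\ell$, or an argument position of a live instance whose value is $\ell$. Let $h(\ell)$ be the number of handles of $\ell$. Then $\sum_\ell h(\ell)\le(c+b)N$.

Encode a configuration as follows. For $\ell.f\in F(J)$, choose a shortest path through $F(J)$ from the arguments of $J$ to $\ell$. Record the last location on this path, or an argument position of $J$ holding $\ell$ if the path is empty. For a location that belongs to no instance, record a blank.

Starting from $\ell.f\in F(J)$ and following the records, we stay in $F(J)$ and strictly decrease the distance from its arguments. We therefore arrive at an argument position of $J$. So the records determine the configuration, and the number of configurations is at most

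$$\prod_\ell\big(h(\ell)+1\big)^c\;\le\;2^{\,c\sum_\ell h(\ell)}\;\le\;2^{\,c(c+b)N}.$$

Each configuration takes $O(N\log N)$ bits. Both bounds follow. ∎

*Proof of Theorem 4.* The monitor maintains a single assignment $G$. At a call $\kappa$, it halts if $G$ violates (L1). Otherwise, if $\kappa$ creates an instance $J$, it lets $G(J)$ be the largest subset of $\mathrm{own}(\kappa)$ that is rooted at the arguments of $J$. This set exists because rooted sets are closed under union, and a graph search finds it.

If the monitor never halts, $G$ is a rooted ledger. Conversely, let $F$ be any rooted ledger. By induction on the calls, $\mathrm{own}(\kappa)$ under $F$ is contained in $\mathrm{own}(\kappa)$ under $G$, and so $F(J)\subseteq G(J)$ by maximality. Since $F$ satisfies (L1), so does $G$, and the monitor never halts.

By Lemma 2, it suffices to store one owner for each of at most $cN$ locations. ∎

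*Proof of Theorem 5(a).* Conditions (L1) and (L2) constrain each location separately. A *history* of a location $x$ is a choice of the instances that contain $x$ which satisfies both conditions for $x$. A run is stable exactly when every location has a history. By the proof of Lemma 2, a history places $x$ in at most one live instance at a time.

The monitor stores, for each allocated $x$, the set $M(x)$ of live instances that contain $x$ in some history of the run so far. At a call $\kappa$, it applies the first of the following cases that matches.

**Case 1: $x\in\mathrm{new}(\kappa)$.** Set $M(x)=\mathrm{out}(\kappa)$. The location may go to any one created instance, or to none.

**Case 2: $x\in\mathrm{use}(\kappa)$.** A history extends past $\kappa$ exactly when it places $x$ in a consumed instance. So halt if $M(x)\cap\mathrm{in}(\kappa)=\emptyset$, and otherwise set $M(x)=\mathrm{out}(\kappa)$.

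**Case 3: $M(x)$ meets $\mathrm{in}(\kappa)$.** Every history extends. Those that place $x$ in a consumed instance may pass it to any one created instance, or to none, and the others leave it where it is. Set $M(x)=(M(x)\setminus\mathrm{in}(\kappa))\cup\mathrm{out}(\kappa)$.

**Case 4: otherwise.** Every history extends without moving $x$, so $M(x)$ is unchanged.

Each case preserves the meaning of $M(x)$, and the monitor halts exactly when some location has no history. It stores at most $cN$ sets of at most $N$ bits each. ∎
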